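# How Many Preferences Does It Take to Compare Two Policies Offline?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the smallest problem in offline preference-based reinforcement learning (PbRL): deciding which of two well-covered policies has the larger expected reward, when the reward is an arbitrary bounded function of the trajectory. With numerical trajectory rewards, $O(C/\epsilon^2)$ samples suffice, where $C$ is the per-trajectory concentrability coefficient. With Bradley–Terry–Luce preferences, the number $T$ of trajectories that the behavior policies can produce also matters. For known transitions, we show that the minimax sample complexity is of order
$$\frac{C}{\epsilon^2}+\frac{CT}{\epsilon}\exp\Big(-\Theta\Big(\sqrt{\log T}+\frac{\log T}{\log(1/\epsilon)}\Big)\Big).$$
For unknown transitions it is of order $C/\epsilon^2+CT/(\epsilon\log T)$. Preferences can therefore be exponentially more expensive in the horizon than numerical trajectory rewards, even for rewards in $[0,1]$. Yet the better policy can be found while almost all trajectories are still unobserved. The upper bounds rest on a stability theorem, which recovers policy values from the moments of trajectory win rates.

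## 1 Introduction

Offline PbRL learns a policy from logged pairs of trajectories, each labelled with a noisy preference. Zhan et al. (2023) developed a theory of this problem for rewards that depend on the whole trajectory. Their algorithm competes with any covered policy, at a cost proportional to the complexity of a reward class. They also separated PbRL from standard offline RL by showing that per-step coverage is insufficient.

That separation comes from labelling whole trajectories. The two reward functions in its proof agree on every logged trajectory, so revealing the numerical rewards of these trajectories would not help. Later analyses obtain the same leading rates for preferences and for numerical outcomes, up to constants of the link function (Jia et al., 2025; Ren and Xie, 2026). This leaves open whether comparisons have a cost of their own when rewards are bounded and the link is far from saturation.

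We isolate that cost by making policy search trivial:

> *Given two known policies, both covered by the data, how many logged comparisons are needed to tell which has the higher expected reward?*

With numerical rewards, importance sampling answers this question without a reward class. With preferences, importance sampling estimates a win rate, which can rank the policies incorrectly. Estimating all rewards avoids that error, but needs at least as many comparisons as there are trajectories. We show that the true cost lies between these two approaches. Our contributions are as follows.

- We give an algorithm that fits the moments of trajectory win rates. It applies to any two behavior policies and any analytic link with positive derivative, and it competes with every covered member of a finite policy class.
- For known transitions, we prove upper and lower bounds that match up to the constant in an exponent. At a fixed small accuracy $\epsilon$, the cost is $T^{1-\Theta(1/\log(1/\epsilon))}$ comparisons. The lower bound holds with four states, two actions and $T=\Theta(2^H)$.
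- For unknown transitions, we determine the minimax risk up to constant factors. The cost at fixed accuracy rises to $T/\log T$. With numerical rewards, knowing the transitions does not change the rate.
- We show that the hardness persists when both trajectories of each pair come from the same policy. For every admissible link, the exponent of $T$ tends to one as $\epsilon\to0$.

## 2 Related Work

**Preference-based reinforcement learning.** The closest work is Zhan et al. (2023), whose model we use. It extends the linear analysis of Zhu et al. (2023). Jia et al. (2025) and Ren and Xie (2026) obtain per-step coverage guarantees for additive rewards. All these guarantees pay for a realizable reward class. Online, Wang et al. (2023) reduce preferences to rewards, and Zhang and Ying (2025) avoid a reward model by collecting many labels for each pair. An offline learner cannot request such repetitions. That win rates and expected rewards can disagree is well known (Munos et al., 2024; Colaço Carr et al., 2026). We are not aware of earlier minimax rates for choosing between policies from offline comparisons with unrestricted rewards.

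**Estimation from comparisons.** Estimating $T$ Bradley–Terry–Luce (BTL) scores has mean squared error of order $T/N$ per score on well-connected designs (Shah et al., 2016). Jadbabaie et al. (2020) estimate the distribution of scores by first estimating individual scores. Our guarantees extend to $N\ll T$.

**Functional estimation.** Polynomial approximation and moment-matching priors are established tools (Cai and Low, 2011; Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016, 2019). Tian et al. (2017) apply moment methods to populations of coins. Collision thresholds of the form $T^{1-1/k}$ appear in Raskhodnikova et al. (2009). Eden et al. (2022) obtain them, together with errors geometric in $k$, for sum estimation from biased samples.

We borrow finite-difference priors from Eden et al. and size-biased priors from Wu and Yang. Lemma 2 is in the spirit of Orlitsky et al. (2016). These works concern a known functional. In our problem, the map from a trajectory's win rate to its reward depends on the unknown rewards of its opponents. Lemma 1 resolves this difficulty.

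## 3 Preliminaries

**Markov decision processes.** Consider an episodic MDP with finite state and action spaces, horizon $H$ and trajectory set $\mathcal T$. The unknown reward $r^\star:\mathcal T\to[0,R]$ is arbitrary. A possibly history-dependent policy $\pi$ has trajectory distribution $d^\pi$ and value $J(\pi)=\mathbb E_{d^\pi}r^\star$.

**Offline preferences.** The data are $N$ independent triples $(\tau^0,\tau^1,o)$. The trajectories $\tau^0\sim\mu_0$ and $\tau^1\sim\mu_1$ are independent, and
$$\mathbb P(o=1\mid\tau^0,\tau^1)=\Phi\big(r^\star(\tau^1)-r^\star(\tau^0)\big).$$

**Assumption 1 (Link).** The known link $\Phi:\mathbb R\to(0,1)$ is real-analytic, and $\Phi'>0$.

Examples are the probit link and the BTL link $\sigma(x)=1/(1+e^{-x})$.

**Assumption 2 (Logging).** The distributions $\mu_0,\mu_1$ are generated by known behavior policies $\beta_0,\beta_1$. Each is supported on at most $T$ trajectories, for a known $T\ge4$.

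We assume no lower bound on the probability of a trajectory. The per-trajectory concentrability coefficient is $C_{\rm tr}(\pi)=\max_\tau d^\pi(\tau)/\mu_0(\tau)$. The learner receives a finite policy class $\Pi$ and a coverage level $C\ge1$.

**Minimax risk.** Consider all instances that satisfy Assumption 2 and in which $\Pi$ consists of two policies with $C_{\rm tr}\le C$. Let $\mathfrak R_{\rm kn}(N,T,C)$ be the smallest worst-case value of
$$\mathbb E\Big[\max_{\pi\in\Pi}J(\pi)-J(\hat\pi)\Big]$$
over algorithms that know the transitions. Define $\mathfrak R_{\rm un}$ likewise for algorithms that do not. The output $\hat\pi$ may be any policy.

If each $\tau^0$ instead carried a label in $[0,R]$ with mean $r^\star(\tau^0)$, importance sampling would give risk $O(R\sqrt{C/N})$ in both settings.

Throughout, constants hidden in $\lesssim$, $\asymp$, $O$ and $\Theta$ depend only on $\Phi$ and $R$. We write $(x)_l=x(x-1)\cdots(x-l+1)$.

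## 4 Policy Comparison with Known Transition

### 4.1 Algorithm

**Pessimistic weights.** For $\pi\in\Pi$, let
$$w^\pi(\tau)=\min\Big\{C,\ \prod_h\frac{\pi_h(a_h\mid s_1,a_1,\dots,s_h)}{\beta_{0,h}(a_h\mid s_1,a_1,\dots,s_h)}\Big\},$$
with $w^\pi(\tau)=0$ if a denominator vanishes. These weights do not depend on the transitions, and $\mu_0w^\pi=\min\{d^\pi,C\mu_0\}$.

Fix $w=w^\pi$. A *model* $\mathfrak m=(\mu_0,\mu_1,r)$ consists of any two distributions on $\mathcal T$ with $\mathbb E_{\mu_0}w\le1$, and any $r:\mathcal T\to[0,R]$. Define
$$\theta(\mathfrak m)=\mathbb E_{\mu_0}\big[w\,(r-\mathbb E_{\mu_1}r+R)\big]\in[0,2R].$$
The factor multiplying $w$ is nonnegative. Hence the value $\theta^\pi$ at the true model satisfies
$$\theta^\pi\le J(\pi)-\mathbb E_{\mu_1}r^\star+R,\qquad\text{with equality if }C_{\rm tr}(\pi)\le C.\tag{1}$$
This construction combines weight clipping (Bottou et al., 2013) with the reference subtraction of Zhan et al. (2023).

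**Score moments.** The *scores* of a model are the label probabilities against a random opponent:
$$p_0(\tau)=\mathbb E_{\tau'\sim\mu_1}\Phi(r(\tau')-r(\tau)),\qquad p_1(\tau)=\mathbb E_{\tau'\sim\mu_0}\Phi(r(\tau)-r(\tau')).$$
They lie in $I=[\Phi(-R),\Phi(R)]$. Let $Q_j(p)=\sum_l\alpha_{jl}p^l$ be the $j$th Chebyshev polynomial rescaled to $I$, so that $|Q_j|\le1$ on $I$. For $j\ge0$ and the three pairs $(i,v)=(0,1),(1,1),(0,w)$, define
$$m_j^{i,v}(\mathfrak m)=\mathbb E_{\mu_i}[v\,Q_j(p_i)],\qquad \|m\|=\sum_{(i,v)}\sum_{j\ge0}\rho^{-j}|m_j^{i,v}|.$$
The constant $\rho$ comes from the following lemma.

**Lemma 1 (Stability).** *There is $\rho>1$, depending only on $\Phi$ and $R$, such that any two models satisfy*
$$|\theta(\mathfrak m)-\theta(\mathfrak m')|\lesssim\|m(\mathfrak m)-m(\mathfrak m')\|.$$

The bound is Lipschitz, it discounts high moments geometrically, and its constant depends on neither $T$ nor $C$. The proof is in Appendix A.

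On the Bernstein ellipse of $I$ with parameter $\rho^{1/4}$, we have $|Q_j|\le\rho^{j/4}$. By Cauchy's estimate, we can therefore fix an integer $a=a(\Phi,R)\ge1$ with
$$\big(Q_j^{(l)}(p)/l!\big)^2\le\rho^{j/2}a^l\qquad\text{for all }p\in I\text{ and all }j,l.\tag{2}$$

> **Algorithm 1: Score-moment matching**
>
> 1. Form $\ell$ disjoint blocks of $\lfloor N/\ell\rfloor$ samples, and let $n$ be half the block size.
> 2. In each block, keep the first $N'\sim\mathrm{Poi}(n)$ samples. If $N'>2n$, the block reports $0$ for every policy.
> 3. Otherwise, for each $\pi\in\Pi$, compute moment estimates $\hat m$. Report $\theta(\hat{\mathfrak m})$, where the model $\hat{\mathfrak m}$ minimizes $\|m(\mathfrak m)-\hat m\|$.
> 4. Return the policy whose median report $\hat\theta^\pi$ is largest.

**Moment estimates.** Fix $(i,v)$. Let $Y_\tau$ count the kept samples with $\tau^i=\tau$, and let $X_\tau$ count those among them with $o=1$. Put $\lambda_\tau=n\mu_i(\tau)$, which is known in this section, and put $\eta_j=CT^{1-1/j}/n$.

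We compute $m_0^{i,v}$ exactly. For $j\ge1$, we set $\hat m_j^{i,v}=0$ if $\eta_j>1$, and otherwise
$$\hat m_j^{i,v}=\sum_{\tau:\ \lambda_\tau\ge ajT^{-1/j}}\mu_i(\tau)v(\tau)\sum_{l=0}^j\alpha_{jl}\frac{(X_\tau)_l}{\lambda_\tau^l}.\tag{3}$$

### 4.2 Analysis

Our rates are expressed through
$$\mathcal E_c(x,T)=\max_{k\in\{1,2,\dots\}}\ e^{-ck}\min\Big\{1,\frac{T^{1-1/k}}{x}\Big\}.$$
Here $T^{1-1/k}$ is the sample size at which one of $T$ equally likely trajectories first appears $k$ times. The factor $e^{-ck}$ measures how much the $k$th score moment can affect a policy's value.

**Theorem 1.** *Under Assumptions 1 and 2, there is $c=c(\Phi,R)>0$ with the following property. Let $\delta\in(0,1)$ and $\ell=\lceil8\log(|\Pi|/\delta)\rceil\le N$. With probability at least $1-\delta$, Algorithm 1 with the estimates (3) satisfies*
$$J(\pi_{\rm tar})-J(\hat\pi)\lesssim\sqrt{\frac{C\ell}{N}}+\mathcal E_c\Big(\frac N{C\ell},T\Big)$$
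*for every $\pi_{\rm tar}\in\Pi$ with $C_{\rm tr}(\pi_{\rm tar})\le C$. If $|\Pi|=2$, the same bound holds in expectation with $\ell=1$.*

**Comparison with Zhan et al. (2023).** For unrestricted rewards on $T$ trajectories, their guarantee is $\tilde O(\sqrt{CT/N})$, which is vacuous when $N\le T$. For fixed $C$, $|\Pi|$ and $\delta$, Theorem 1 reaches any fixed accuracy with polynomially fewer than $T$ comparisons. On the other hand, their algorithm needs neither the behavior policies nor a finite policy class.

### 4.3 Lower Bound

**Theorem 2.** *Let $\Phi=\sigma$. There is $c'=c'(R)$ such that, for all $C\ge2$, $T\ge4$ and $N\ge1$,*
$$\mathfrak R_{\rm kn}(N,T,C)\gtrsim\min\big\{1,\sqrt{C/N}\big\}+\mathcal E_{c'}(N/C,T).$$
*If $T=2^{H-2}+2$, the hard instances can be taken to have horizon $H$, four states and two actions.*

**Corollary 1.** *For $\Phi=\sigma$, $C\ge2$ and $\epsilon\le\epsilon_0(R)$, the smallest $N$ with $\mathfrak R_{\rm kn}\le\epsilon$ is of order*
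$$\frac C{\epsilon^2}+\frac{CT}\epsilon\exp\Big(-\Theta\Big(\sqrt{\log T}+\frac{\log T}{\log(1/\epsilon)}\Big)\Big).$$

*Proof.* The inequality $\mathcal E_c(x,T)\le\epsilon$ holds exactly when $x\ge(T/\epsilon)e^{-ck-(\log T)/k}$ for all $k<c^{-1}\log(1/\epsilon)$. Over this range, the minimum of $ck+(\log T)/k$ has order $\sqrt{\log T}+\log T/\log(1/\epsilon)$. That order is attained at $k\asymp\min\{\sqrt{\log T},\log(1/\epsilon)\}$. Apply this observation to Theorems 1 and 2, rescaling $\epsilon$ by constants. ∎

For example, take $R=1$, $C=2$, a fixed small $\epsilon$ and large $H$. One binary decision then needs $2^{H(1-\Theta(1/\log(1/\epsilon)))}$ preferences, whereas $O(1/\epsilon^2)$ numerical trajectory rewards suffice.

## 5 Policy Comparison with Unknown Transition

When the transitions are unknown, we cannot divide by $\lambda_\tau$. A trajectory seen $Y_\tau\ge j$ times still gives a conditionally unbiased estimate of $Q_j(p_i(\tau))$:
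$$U_{\tau,j}=\sum_{l=0}^j\alpha_{jl}\,\frac{(X_\tau)_l}{(Y_\tau)_l}.$$
We reweight the frequently seen trajectories so that they also account for the others.

**Lemma 2.** *For every integer $L\ge2$ there is an explicit $g_L:\{0,1,\dots\}\to\mathbb R$ with $g_L(y)=y$ for $y<L$ and*
$$\|g_L\|_\infty\lesssim LT^{1/4},\qquad \sup_{\lambda\ge0}\big|\mathbb E\,g_L(\mathrm{Poi}(\lambda))\big|\lesssim\frac{L^3}{\log T}.$$

In Algorithm 1 we now use $\hat m_0^{i,v}=n^{-1}\sum_\tau v(\tau)Y_\tau$ and, for $j\ge1$,
$$\hat m_j^{i,v}=\frac1n\sum_{\tau:\ Y_\tau\ge2aj}v(\tau)\big(Y_\tau-g_{2aj}(Y_\tau)\big)U_{\tau,j}.\tag{4}$$

**Theorem 3.** *With the estimates (4), both conclusions of Theorem 1 hold for unknown transitions, with the bound*
$$\sqrt{\frac{C\ell}N}+\frac{C\ell\,T}{N\log T}.$$

**Theorem 4.** *For $\Phi=\sigma$, $C\ge2$, $T\ge4$ and $N\ge1$,*
$$\mathfrak R_{\rm un}(N,T,C)\asymp\min\Big\{1,\ \sqrt{\frac CN}+\frac{CT}{N\log T}\Big\}.$$

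At fixed small accuracy, knowledge of the transitions is thus worth a polynomial factor in $T$. The lower bound uses two-step MDPs with about $T$ states, so it does not rule out better rates for a small transition class.

## 6 Comparisons from a Single Behavior Policy

In the hard instances above, $\mu_1$ is a fixed baseline trajectory. When $\mu_0=\mu_1$, the learner can also follow chains of comparisons between different trajectories, which carry information beyond the score moments. A nearly linear number of comparisons remains necessary.

**Theorem 5.** *Let $\Phi$ satisfy Assumption 1. For every $k\ge2$ there are $\epsilon_k,c_k>0$ such that the following holds for all large $T$. There is a two-policy problem with known transitions, $\mu_0=\mu_1$ and $C=2$ on which every algorithm with $N\le c_kT^{1-1/k}$ has expected suboptimality at least $\epsilon_k$ for some reward.*

## 7 Conclusions

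Comparisons have a statistical cost that is distinct from coverage, credit assignment and saturation of the link. It appears already with two policies, and it is governed by how often trajectories recur in the data. We characterized it up to constants for unknown transitions, and up to the constant in an exponent for known transitions.

We have not tracked the dependence on $R$ or addressed the computational cost of fitting the moments. Theorem 5 gives no rate for $\epsilon_k$, so the sharp dependence on accuracy under the restriction $\mu_0=\mu_1$ remains open.

## Appendix A. Proof of Lemma 1

**Step 1: Rewards are uniformly analytic functions of scores.** For the model $\mathfrak m$, define
$$B_0(x)=\mathbb E_{\mu_1}\Phi(r-x),\qquad B_1(x)=\mathbb E_{\mu_0}\Phi(x-r).$$
Both functions are strictly monotone, and each maps $[-R,2R]$ onto an interval containing $I$. They therefore have inverses $u_i:I\to[-R,2R]$. Since $p_i=B_i\circ r$, we have $r=u_i\circ p_i$.

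Let $\phi_-$ and $\phi_+$ be the minimum and maximum of $\Phi'$ on $[-3R,3R]$. Choose $b>0$ so that $\Phi$ is holomorphic, with $b|\Phi''|\le\phi_-/2$, at all complex points within distance $b$ of that interval. For $x\in[-R,2R]$ and $|z-x|\le b$,
$$|B_i'(z)-B_i'(x)|\le\phi_-/2\le|B_i'(x)|/2.$$
Thus $B_i$ is injective on this disc. By Rouché's theorem, its image contains the open disc of radius $b\phi_-/2$ about $B_i(x)$.

The local inverses agree with $u_i$ on $I$, so they agree with each other on overlaps. Hence $u_i$ extends holomorphically to the $b\phi_-/2$-neighborhood of $I$, with values within $b$ of $[-R,2R]$. Consequently the functions
$$1,\qquad u_i,\qquad \Phi\big(\pm(u_i(\cdot)-x)\big)\quad(x\in[-R,2R])\tag{5}$$
are holomorphic and uniformly bounded on a neighborhood of $I$ that does not depend on the model.

A function that is holomorphic and bounded by $K/2$ inside the Bernstein ellipse with parameter $\rho$ has $j$th Chebyshev coefficient at most $K\rho^{-j}$ in modulus (Trefethen, 2013, Theorem 8.1). Fix such $\rho>1$ and $K$ for the functions (5). Let $D=\|m(\mathfrak m)-m(\mathfrak m')\|$, and use primes for objects of $\mathfrak m'$. For every $f$ in (5) and each pair $(i,v)$,
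$$\big|\mathbb E_{\mu_i}[vf(p_i)]-\mathbb E_{\mu_i'}[vf(p_i')]\big|\le KD.\tag{6}$$

**Step 2: The maps of one model nearly recover the rewards of the other.** Put $\tilde r_i=u_i\circ p_i'$ and $e_i=\tilde r_i-r'$. By the mean value theorem,
$$G(\tau,\tau'):=\Phi(\tilde r_1(\tau')-\tilde r_0(\tau))-\Phi(r'(\tau')-r'(\tau))=\xi(\tau,\tau')\big(e_1(\tau')-e_0(\tau)\big),$$
where $\xi\in[\phi_-,\phi_+]$. For every $\tau$,
$$\mathbb E_{\mu_1'}\Phi(r'-r'(\tau))=p_0'(\tau)=B_0(\tilde r_0(\tau))=\mathbb E_{\mu_1}\Phi\big(u_1(p_1)-\tilde r_0(\tau)\big).$$
Apply (6) with $f=\Phi(u_1(\cdot)-\tilde r_0(\tau))$, and argue symmetrically in the other variable. This gives
$$|\mathbb E_{\mu_1'}G(\tau,\cdot)|\le KD,\qquad|\mathbb E_{\mu_0'}G(\cdot,\tau')|\le KD\qquad\text{for all }\tau,\tau'.\tag{7}$$

Let $\bar e=\mathbb E_{\mu_1'}e_1$. Under $\mu_0'\otimes\mu_1'$, independence gives
$$s^2:=\mathbb E(e_1-e_0)^2=\mathbb E(e_1-\bar e)^2+\mathbb E(e_0-\bar e)^2.$$
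By (7),
$$\phi_-s^2\le\mathbb E[G(e_1-\bar e)]-\mathbb E[G(e_0-\bar e)]\le2KDs,$$
so $s\lesssim D$. Moreover,
$$\mathbb E_{\mu_1'}G(\tau,\cdot)=\mathbb E_{\mu_1'}[\xi(\tau,\cdot)(e_1-\bar e)]-(e_0(\tau)-\bar e)\,\mathbb E_{\mu_1'}\xi(\tau,\cdot).$$
Using (7) once more, we obtain the uniform bound
$$\|e_0-\bar e\|_\infty\le(KD+\phi_+s)/\phi_-\lesssim D.$$

**Step 3: Comparing the values.** We have
$$\theta(\mathfrak m)=\mathbb E_{\mu_0}[w\,u_0(p_0)]+\big(R-\mathbb E_{\mu_1}u_1(p_1)\big)\mathbb E_{\mu_0}w.$$
By (6), this is within $O(D)$ of
$$\mathbb E_{\mu_0'}[w\tilde r_0]+\big(R-\mathbb E_{\mu_1'}\tilde r_1\big)\mathbb E_{\mu_0'}w=\theta(\mathfrak m')+\mathbb E_{\mu_0'}[w(e_0-\bar e)].$$
The last term is $O(D)$ because $\mathbb E_{\mu_0'}w\le1$. ∎

## Appendix B. Proof of Theorem 1

**Step 1: Reduction to moment estimation.** Chebyshev's inequality gives $\mathbb P(N'>2n)\le1/n$. At an additive cost of $O(1/n)$ in expected error, we may therefore analyze an untruncated Poisson sample. For fixed $i$, the pairs $(X_\tau,Y_\tau)$ are then independent across $\tau$, with
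$$Y_\tau\sim\mathrm{Poi}(\lambda_\tau),\qquad X_\tau\mid Y_\tau\sim\mathrm{Bin}(Y_\tau,p_i(\tau)).$$

Let $m$ denote the true moments. The minimizer $\hat{\mathfrak m}$ exists by compactness and satisfies $\|m(\hat{\mathfrak m})-m\|\le2\|\hat m-m\|$. By Lemma 1, each block's report of each $\theta^\pi$ has expected error at most some
$$\varepsilon\lesssim\max_{\pi\in\Pi}\mathbb E\|\hat m-m\|+1/n.$$

By Markov's and Hoeffding's inequalities, a median has error above $4\varepsilon$ with probability at most $e^{-\ell/8}\le\delta/|\Pi|$. By (1),
$$J(\pi_{\rm tar})-J(\hat\pi)\le\theta^{\pi_{\rm tar}}-\theta^{\hat\pi}\le2\max_{\pi\in\Pi}|\hat\theta^\pi-\theta^\pi|.$$
This is at most $8\varepsilon$ with probability $1-\delta$. If $|\Pi|=2$ and $\ell=1$, its expectation is at most $4\varepsilon$. It remains to bound $\mathbb E\|\hat m-m\|$.

**Step 2: Error of the estimates (3).** Fix $(i,v)$ and drop these indices. We use only that $0\le v\le C$ and $\sum_\tau\mu(\tau)v(\tau)\le1$.

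If $\eta_j>1$, the error is $|m_j|\le1$. Otherwise, the inner sum in (3) is unbiased for $Q_j(p(\tau))$, because $X_\tau\sim\mathrm{Poi}(\lambda_\tau p(\tau))$. The omitted trajectories cause a bias of at most $T\cdot C\,ajT^{-1/j}/n=aj\eta_j$.

Put $z=aj/\lambda$. The identity $(X)_s(X)_t=\sum_l\binom sl\binom tl\,l!\,(X)_{s+t-l}$ and (2) give
$$\mathrm{Var}\Big(\sum_l\alpha_{jl}\frac{(X)_l}{\lambda^l}\Big)=\sum_{l=1}^jl!\Big(\frac p\lambda\Big)^l\Big(\frac{Q_j^{(l)}(p)}{l!}\Big)^2\le\rho^{j/2}\sum_{l=1}^jz^l\le j\rho^{j/2}(z+z^j).$$
On retained trajectories, $z\le T^{1/j}$ and $\mu vz\le ajC/n$. Summing over them,
$$\sum_\tau(\mu v)^2z\le\frac{ajC}n,\qquad\sum_\tau(\mu v)^2z^j\le T\Big(\frac{ajC}n\Big)^2T^{(j-2)/j}=(aj\eta_j)^2\quad(j\ge2).$$
In all cases,
$$\mathbb E|\hat m_j-m_j|\lesssim j^{3/2}\rho^{j/4}\Big(\sqrt{C/n}+\min\{1,\eta_j\}\Big).$$
Multiply by $\rho^{-j}$ and sum over $j$. Since $\sum_jj^{3/2}\rho^{-j/4}<\infty$, we obtain
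$$\mathbb E\|\hat m-m\|\lesssim\sqrt{C/n}+\mathcal E_c(n/C,T),\qquad c=\tfrac12\log\rho.$$
Finally, $n\ge N/(4\ell)$ and $\mathcal E_c(x/4,T)\le4\mathcal E_c(x,T)$. ∎

## Appendix C. Proof of Theorem 3

Step 1 of Appendix B applies unchanged. The estimate $\hat m_0$ is unbiased and has variance at most $C/n$.

Fix $j\ge1$, and put $L=2aj$ and $h(y)=y-g_L(y)$. Then $h(y)=0$ for $y<L$, and we read $h(Y)U$ as zero in that case.

Condition on $Y_\tau=y\ge L$, with labels $o_1,\dots,o_y$ of mean $p$. The ratio $(X)_s/(y)_s$ is the average of $\prod_{t\in S}o_t$ over sets $S$ of size $s$. Expanding around $p$ gives
$$U=\sum_{l=0}^j\frac{Q_j^{(l)}(p)}{l!}\binom yl^{-1}\sum_{|S|=l}\prod_{t\in S}(o_t-p).$$
These products are orthogonal. Using (2) and $\binom yl\ge(y/l)^l$,
$$\mathbb E[U\mid y]=Q_j(p),\qquad\mathrm{Var}(U\mid y)\le\rho^{j/2}\sum_{l\ge1}(aj/y)^l\le\rho^{j/2}L/y.$$

Thus $\mathbb E[h(Y)U]=Q_j(p)\,(\lambda-\mathbb Eg_L(Y))$. By Lemma 2, the bias of (4) is $O\big(L^3CT/(n\log T)\big)$. The law of total variance gives
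$$\mathrm{Var}(h(Y)U)\le\rho^{j/2}L\,\mathbb E\big[h(Y)^2/Y;\,Y\ge L\big]+\mathrm{Var}\,h(Y)\lesssim\rho^{j/2}L^2(\lambda+\sqrt T).$$
Summing over the support,
$$\mathrm{Var}(\hat m_j)\lesssim\rho^{j/2}L^2\Big(\frac Cn+\frac{C^2T^{3/2}}{n^2}\Big).$$
Since $T^{3/4}\lesssim T/\log T$, we conclude that
$$\mathbb E|\hat m_j-m_j|\lesssim j^3\rho^{j/4}\Big(\sqrt{\frac Cn}+\frac{CT}{n\log T}\Big).$$
Summing against $\rho^{-j}$ proves the theorem. ∎

### C.1 Proof of Lemma 2

If $L>(\log T)/17$, take $g_L(y)=y\mathbf 1\{y<L\}$. Then $0\le g_L\le L\le17L^2/\log T$, which gives both bounds.

Otherwise, let $t=(\log T)/(32L^2)$ and define the entire functions
$$\varphi(z)=\frac{\sin^2\sqrt{tz}}{tz},\qquad F(z)=z\big[1-(1-\varphi(z))^L\big]\sum_{i<L}\frac{z^i}{i!}.$$
Set $g_L(y)=F^{(y)}(0)$. Since $F(z)=ze^z+O(z^{L+1})$ near zero, we have $g_L(y)=y$ for $y<L$.

For $\lambda\ge0$ we have $\varphi(\lambda)\in[0,1]$, and therefore
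$$0\le\mathbb Eg_L(\mathrm{Poi}(\lambda))=e^{-\lambda}F(\lambda)\le L\lambda\varphi(\lambda)\le L/t=32L^3/\log T.$$

On the circle $|z|=y\ge1$ we have $|\varphi(z)|\le e^{2\sqrt{ty}}$. Hence
$$|1-(1-\varphi)^L|\le2^Le^{2L\sqrt{ty}}\le2^Le^{y/4+4L^2t},\qquad\sum_{i<L}\frac{y^i}{i!}\le4^Le^{y/4}.$$
Cauchy's estimate and $y!\le e\,y^{y+1}e^{-y}$ give $|g_L(y)|\le e\,y^2e^{-y/2}\,8^LT^{1/8}$. This is $O(T^{1/4})$ because $8^L\le T^{1/8}$. ∎

## Appendix D. Proofs of Lower Bounds

All hard instances have a fixed initial state with two actions, *safe* and *risky*. Later actions affect neither transitions nor rewards, and the candidate and behavior policies take a default action there. The class $\Pi$ consists of the safe policy and the risky policy. Write $\mathrm{gap}=J(\text{risky})-J(\text{safe})$ and $M=T-2$.

**Lemma 3.** *Let $\mathbb P_\pm$ be two priors on such instances, all of which agree on what the learner is told. Suppose that $\mathbb P_\pm(\pm\mathrm{gap}\ge\Delta)\ge7/8$, and that the two laws of the data are within total variation $1/4$. Then every algorithm has risk at least $\Delta/4$ on some instance.*

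*Proof.* Let $\psi$ be the probability that the output plays risky. The two Bayes risks sum to at least
$$\Delta\big(\mathbb E_+(1-\psi)+\mathbb E_-\psi-1/4\big)\ge\Delta/2.\qquad∎$$

**Lemma 4.** *There is $c_1=c_1(R)>0$ with the following property. For every $k\ge1$ there are distributions $\nu_\pm$ on $[R/4,R/2]$ that give the same value to $\mathbb E\sigma(x)^l$ for all $l<k$, and satisfy*
$$\Gamma_k:=\mathbb E_{\nu_-}x-\mathbb E_{\nu_+}x\ge e^{-c_1k}.$$

*Proof.* Let $b=\sigma(R/2)-\sigma(R/4)$ and $f=\sigma^{-1}$. For $0\le l\le k$, place mass $2^{1-k}\binom kl$ at $f(\sigma(R/4)+lb/k)$. Assign this mass to $\nu_-$ if $k-l$ is even, and to $\nu_+$ otherwise. Each measure has total mass one.

In the variable $p=\sigma(x)$, the measure $\nu_--\nu_+$ is $2^{1-k}$ times a $k$th finite difference. It annihilates polynomials of degree below $k$, and $\Gamma_k=2^{1-k}(b/k)^kf^{(k)}(p)$ for some $p\ge\sigma(R/4)$. At such a point,
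$$f^{(k)}(p)=(k-1)!\big[(1-p)^{-k}-(-p)^{-k}\big]\ge(k-1)!\,2^k(1-e^{-R/4}).$$
Hence $\Gamma_k\ge2(1-e^{-R/4})(b/e)^k/k$. ∎

### D.1 Proof of Theorem 2

**The instances.** Safe leads to one trajectory, with reward $R/2$. Fix $\gamma\le1/2$, a distribution $q$ on $\{1,\dots,M\}$, and numbers $\bar x,x_1,\dots,x_M\in[R/4,R/2]$. Risky leads:

- with probability $\gamma q_m$, to the $m$th *light* trajectory, which has reward $R/2-x_m$;
- with probability $1-\gamma$, to a *heavy* trajectory, which has reward $R/2+\gamma\bar x/(1-\gamma)$.

All rewards lie in $[0,R]$, and
$$\mathrm{gap}=\gamma\Big(\bar x-\sum_mq_mx_m\Big).\tag{8}$$

The policy $\beta_1$ always plays safe, and $\beta_0$ plays risky with probability $1/C$. Both candidates have $C_{\rm tr}\le C$. Labels on the $m$th light trajectory are Bernoulli with mean $\sigma(x_m)$.

In this proof $q$ is uniform. When $M=2^{H-2}$, the light trajectories can be generated by fair coin tosses at steps $3,\dots,H$. This uses four states: safe, heavy and the two coin outcomes.

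**The parametric term.** Take $\gamma=0$ and change the heavy reward to $R/2\pm\Delta$. The two data laws have KL divergence $O(N\Delta^2/C)$. Choose $\Delta$ to be a small multiple of $\min\{1,\sqrt{C/N}\}$. Pinsker's inequality and Lemma 3 then give the first term.

**The $k$th term.** Under $\mathbb P_\pm$, draw the $x_m$ independently from $\nu_\pm$. Let $\bar x$ be the midpoint of the two means, and set
$$\gamma=\min\big\{1/2,\ CM^{1-1/k}/(4N)\big\}.$$

The sampled trajectories have the same law under both priors. Some light trajectory appears at least $k$ times with probability at most $M(N\gamma/(CM))^k\le1/4$. Outside this event, the conditional probability of any label sequence involves only moments of $\sigma(x)$ of order below $k$. The total variation between the data laws is therefore at most $1/4$.

*Case 1: $M\ge2R^2/\Gamma_k^2$.* Since $\mathrm{Var}(x_m)\le R^2/64$, the average of the $x_m$ is within $\Gamma_k/4$ of its mean with probability at least $7/8$. By (8), Lemma 3 applies with $\Delta=\gamma\Gamma_k/4$. The risk is $\gtrsim e^{-c_1k}\min\{1,CT^{1-1/k}/N\}$.

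*Case 2: $M<2R^2/\Gamma_k^2$.* Now $T\lesssim e^{2c_1k}$, so
$$e^{-2c_1k}\min\{1,CT^{1-1/k}/N\}\lesssim\min\{1,C/N\}.$$
The parametric term dominates this quantity.

Maximizing over $k$ proves the theorem with $c'=2c_1$. ∎

### D.2 Proof of Theorem 4

The upper bound follows from Theorem 3 and the trivial bound $R$. The parametric lower bound of D.1 still applies, and it suffices when $T$ is bounded. We may therefore assume that $T$ is large. We use the instances of D.1, now with $q$ random.

**Step 1: The priors.** Let $K=\lceil2\log_2T\rceil$, $\Lambda=K/(4e)$ and $\lambda_0=\Lambda/K^2$. By the extremal growth property of Chebyshev polynomials, every polynomial $P$ of degree at most $K$ satisfies
$$|P(0)|\le\Big(\frac{K+1}{K-1}\Big)^K\max_{[\lambda_0,\Lambda]}|P|\le9\max_{[\lambda_0,\Lambda]}|P|.$$
The Hahn–Banach and Riesz theorems give a signed measure $\omega$ on $[\lambda_0,\Lambda]$ with $\int P\,d\omega=P(0)$ for all such $P$. Its total variation $V$ lies in $[1,9]$.

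Draw $\lambda$ from $\frac{\lambda_0}{V\lambda}|\omega|(d\lambda)$, with the remaining probability placed at zero. Then $\mathbb E\lambda=\lambda_0$ and $\mathbb E\lambda^2\le\Lambda\lambda_0=K^2\lambda_0^2$.

Take $\nu_\pm$ from Lemma 4 with $k=2$. Under $\mathbb P_\pm$, draw $x\sim\nu_\pm$ where $\omega$ is positive, and $x\sim\nu_\mp$ where it is negative. Set $x=R/4$ if $\lambda=0$. For $j\ge1$ and any function $f$,
$$(\mathbb E_--\mathbb E_+)[\lambda^jf(x)]=\frac{\lambda_0}V\int\lambda^{j-1}d\omega\cdot\int f\,d(\nu_--\nu_+).\tag{9}$$
This vanishes for $2\le j\le K$. For $j=1$, it vanishes when $f\in\{1,\sigma\}$ and equals $\lambda_0\Gamma_2/V$ when $f(x)=x$.

Draw $M$ independent copies $(\lambda_m,x_m)$, for $m=1,\dots,M$. Set $q_m\propto\lambda_m$, taking $q$ uniform if all $\lambda_m$ vanish. Let $\bar x$ be the midpoint of the two numbers $\mathbb E_\pm[\lambda x]/\lambda_0$, and put
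$$\gamma=\min\big\{1/2,\ CM\lambda_0/(40N)\big\}.$$

**Step 2: The gaps are separated.** Both $\sum_m\lambda_m/(M\lambda_0)$ and $\sum_m\lambda_mx_m/(M\lambda_0)$ have variance $O(K^2/M)=o(1)$. So, with probability at least $7/8$, the sum $\sum_mq_mx_m$ is within $\Gamma_2/36$ of $\mathbb E_\pm[\lambda x]/\lambda_0$. By (8) and (9), the gap condition of Lemma 3 holds with $\Delta=\gamma\Gamma_2/36$.

**Step 3: The data laws are close.** Consider an auxiliary experiment. Light trajectory $m$ receives $\mathrm{Poi}(\lambda_m\sigma(x_m))$ labels equal to one and, independently, $\mathrm{Poi}(\lambda_m(1-\sigma(x_m)))$ labels equal to zero. The marginal probability of the counts $(s,s')$ is
$$\sum_{t\ge0}\frac{(-1)^t}{s!\,s'!\,t!}\,\mathbb E_\pm\big[\lambda^{s+s'+t}\sigma(x)^s(1-\sigma(x))^{s'}\big].$$

By (9), all terms with $s+s'+t\le K$ agree under the two priors. For $j>K$, the terms with $s+s'+t=j$ have total absolute value at most $(2\Lambda)^j/j!\le2^{-j}$. The total variation is thus at most $2^{-K}$ per trajectory, and at most $1/T$ overall.

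Listing these observations in random order gives, conditionally on the parameters, a Poisson number of independent labelled draws from $q$. The actual data need $\mathrm{Bin}(N,\gamma/C)$ such draws. The rest of the data has the same law in all instances. We can therefore simulate the data whenever the list is long enough.

By Markov's inequality, the number of draws needed exceeds $M\lambda_0/2$ with probability at most $1/20$. The length of the list has mean $M\lambda_0$ and variance at most $M\lambda_0+MK^2\lambda_0^2$. It falls below $M\lambda_0/2$ with probability $o(1)$. The actual data laws are therefore within
$$1/T+2\big(1/20+o(1)\big)\le1/4.$$
Since $M\lambda_0\asymp T/\log T$, Lemma 3 gives risk $\gtrsim\min\{1,CT/(N\log T)\}$. ∎

### D.3 Proof of Theorem 5

Risky now leads uniformly to $M$ light trajectories, whose rewards are drawn independently from a density $f$ on $[0,R]$. Safe leads to a lottery between two heavy trajectories, with rewards $0$ and $R$. Both behavior policies choose the first action uniformly, so $C=2$.

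**Step 1: The data consist of small trees.** Form a multigraph on the light trajectories, with one edge for each comparison between two of them. Represent each comparison between a light and a heavy trajectory by a pendant edge to a new leaf.

Any $k$ given comparisons form a connected subgraph with probability $O_k(M^{1-k})$. Any $l$ given comparisons form a cycle with probability $O_l(M^{-l})$, where loops and double edges count as cycles. Hence, except with probability
$$O_k\Big(N^kM^{1-k}+\sum_{1\le l<k}(N/M)^l\Big),$$
every component is a tree with fewer than $k$ edges. For small $c_k$, this probability is at most $1/4$.

Given the sampled pairs, labels in different components are independent. The probability of a label pattern on such a tree is one of finitely many functionals
$$t_F(f)=\int\prod_{e}\Phi_e\prod_vf(x_v)\,dx_v.$$
Here $v$ ranges over the light vertices, and $\Phi_e$ is $\Phi$ or $1-\Phi$ evaluated at the reward difference along the edge $e$. We include the one-vertex tree, whose functional is $\int f$. It suffices to find two densities that agree on all $t_F$ and have different means.

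**Step 2: Small trees do not determine the mean.** Each $t_F$ is a homogeneous polynomial on the space of continuous functions on $[0,R]$. Its derivative at $f$ has the form $g\mapsto\int g\,\psi_{F,f}$.

The function $\psi_{F,f}(x)$ is obtained by fixing one light vertex at $x$, integrating the others over $[0,R]$, and summing over the choice of vertex. It is therefore real-analytic and bounded on all of $\mathbb R$. No linear combination of these functions equals $x$ on $[0,R]$, since by analyticity it would equal $x$ on $\mathbb R$ and be unbounded.

Among strictly positive continuous functions, choose $f_0$ to maximize the dimension $d$ of $\mathrm{span}_F\{\psi_{F,f_0}\}$. By homogeneity we may assume that $\int f_0=1$. Let $F_1,\dots,F_d$ index a basis of this span. By the previous paragraph, the map
$$f\mapsto\Big(t_{F_1}(f),\dots,t_{F_d}(f),\int xf\Big)$$
has a surjective derivative at $f_0$.

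Apply the inverse function theorem on a suitable $(d+1)$-dimensional affine subspace through $f_0$. It gives a smooth curve $f_s$ of positive functions along which every $t_{F_i}$ is constant and $\int xf_s=\int xf_0+s$.

For small $|s|$, the functions $\psi_{F_i,f_s}$ remain independent. By maximality of $d$, they span all the $\psi_{F,f_s}$. Every $t_F(f_s)$ thus has derivative zero in $s$ and is constant. In particular, each $f_s$ is a density.

**Step 3: Conclusion.** Fix such an $s>0$, which does not depend on $T$. Choose the safe lottery to have value $\int xf_0$, and let $\mathbb P_\pm$ use the density $f_{\pm s}$.

By Steps 1 and 2, the data laws are within total variation $1/4$. For large $T$, the law of large numbers gives $\mathbb P_\pm(\pm\mathrm{gap}\ge s/2)\ge7/8$. Lemma 3 proves the theorem with $\epsilon_k=s/8$. ∎
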